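# The doubly-periodic Poisson intensity estimator: a short proof by conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmers, Mangku and Zitikis introduced a non-parametric estimator of a doubly-periodic Poisson intensity with known periods, and derived its consistency, bias, variance and asymptotic normality. Their proofs rest on moment estimates for ratios of Poisson counts. We give a shorter proof that needs no such estimates: given the seasonal totals, the local counts are binomial, and the random denominators cancel from the conditional mean. The proof applies at Lebesgue points inside a season, when the bandwidth $h_n\to0$ and the window $W_n$ satisfy $h_n|W_n|\to\infty$ and the truncation levels stay away from the amplitudes. Normality requires positive intensity. Where a second derivative exists, the bias expansion holds under $h_n^2|W_n|\to\infty$ instead of $h_n^4|W_n|\to\infty$. The original statements also include the boundaries between seasons. There we show that the estimator is inconsistent if the intensity is positive and the amplitudes are not all equal, and we find its limiting mean and variance.

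*Keywords and phrases:* doubly-periodic Poisson process, non-parametric estimation, conditioning, post-stratification, consistency, bias, variance, asymptotic normality.

## 1 Introduction and the model

Garrido and Lu (2004) and Lu and Garrido (2005) studied Poisson processes in which a seasonal pattern is modulated by a slower cycle, with hurricane counts as the main application. Helmers, Mangku and Zitikis (2007), henceforth HMZ, gave a non-parametric estimator for this model, following their work on a single period (Helmers, Mangku and Zitikis, 2003, 2005). Their main result has four parts: consistency, a bias expansion, a variance expansion and asymptotic normality. These are their Theorems 3.1–3.3 and Corollary 3.1, and we know of no proof other than theirs.

HMZ compare the estimator with one that knows the true amplitudes. They then control the difference through a convergence rate for the estimated amplitudes, and through second and fourth moment bounds for these estimates and their reciprocals. In the present paper all of these steps are replaced by one observation. The estimator is a Poisson count times a sum of relative frequencies, and a relative frequency is conditionally unbiased given its denominator.

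Both ingredients are classical. Writing an intensity as a total times a density is a familiar link between intensity and density estimation; see Diggle and Marron (1988) and Schluck, Wu and Srivastava (2019). Conditioning on random group sizes is the standard way to analyze post-stratified means; see Holt and Smith (1979) and Miratrix, Sekhon and Yu (2013). Our contribution is to notice that the HMZ estimator has this form and to draw the consequences.

We now specify the model. Fix a known $\tau>0$ and a known integer $K\ge1$, and put $T=K\tau$. Let $X$ be a Poisson process on the real line with intensity $\lambda=\lambda_S\lambda_L$. The factor $\lambda_S\geq0$ is locally integrable and $\tau$-periodic, with $\theta=\int_0^\tau\lambda_S(x)\,dx>0$. The factor $\lambda_L$ has minimal period $T$ when $K\geq2$, and is constant when $K=1$. On the $m$th *season* $W_m^0=[(m-1)\tau,m\tau)$, $1\le m\le K$, it equals an *amplitude* $a_m>0$, with $a_1=1$. Thus the amplitudes are not all equal when $K\ge2$. The process is observed in intervals $W_n$ of finite length $|W_n|\to\infty$.

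Section 2 puts the estimator in the required form. Section 3 states the results, including a necessary correction at the season boundaries. Section 4 contains two elementary lemmas, and Section 5 the proofs.

## 2 Rewriting the estimator

Write $w=|W_n|$, let $h=h_n\to0$ be positive, and put $c=\tau/(2hw)$. Fix $s\in[0,T)$ and write $s=z+(k-1)\tau$ with $0\le z<\tau$, so that $\lambda_L(s)=a_k$. For $1\le m\le K$ let

$$
W_{m,n}=W_n\cap\big(W_m^0+T\mathbb Z\big),\qquad
B_{m,n}=W_n\cap\big(z+(m-1)\tau+[-h,h]+T\mathbb Z\big).
$$

The *seasonal totals* are $N_m=X(W_{m,n})$ and the *local counts* are $Y_m=X(B_{m,n})$. We always take $n$ large; in particular $2h<\tau$, so the sets $B_{m,n}$ are disjoint. The estimator of HMZ is

$$
\widetilde\lambda_n(s)=c\sum_{m=1}^K\frac{\widetilde a_k}{\widetilde a_m}\,Y_m,
\qquad
\widetilde a_m=\frac{N_m}{N_1}\,\mathbf 1\Big\{\epsilon_n<\frac{N_m}{N_1}<\frac1{\epsilon_n}\Big\}.
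\tag{2.1}
$$

Here $\widetilde a_m=0$ if $N_1=0$, and a term with $\widetilde a_m=0$ is read as zero, as is implicit in HMZ. We allow $\epsilon_n=0$, with $1/\epsilon_n=\infty$. This gives their untruncated estimator $\widehat\lambda_n(s)$, so both estimators are treated at once.

HMZ take $\epsilon_n$ small enough for the interval $(\epsilon_n,1/\epsilon_n)$ to contain all the amplitudes. We state this as

$$
\limsup_{n\to\infty}\epsilon_n<\min_m\min\{a_m,1/a_m\}.
\tag{2.2}
$$

The fixed margin in (2.2) is used in their proof, just after their equation (5.16), and both choices of $\epsilon_n$ that they propose have it. It cannot simply be omitted: if $a_2=1/2$ and $\epsilon_n=1/2-1/w$, then $\widetilde a_2$ vanishes with probability tending to $1/2$. We do not need their further condition that $\epsilon_nw^L\to\infty$ for some $L$.

The count $N_1$ cancels from $\widetilde a_k/\widetilde a_m$. With $I=\{m:\widetilde a_k\widetilde a_m>0\}$, we therefore have

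$$
\widetilde\lambda_n(s)=c\,N_k\sum_{m\in I}\frac{Y_m}{N_m}.
\tag{2.3}
$$

## 3 Statistical properties

Throughout the rest of the paper we assume (2.2), that $h\to0$ and $hw\to\infty$, and that $s$ is a Lebesgue point of $\lambda_S$. The last assumption means that $h^{-1}\int_{-h}^h|\lambda_S(s+x)-\lambda_S(s)|\,dx\to0$. Put

$$
\ell_n=\frac1{2h}\int_{-h}^h\lambda_S(s+x)\,dx,
\qquad
d_0(s)=\frac{\tau\lambda(s)\lambda_L(s)}{2K}\sum_{m=1}^K\frac1{a_m},
$$

and note that $\ell_n\to\lambda_S(s)$.

**Theorem 3.1** *Suppose that $s$ is not a multiple of $\tau$, or that $K=1$. Then*

$$
\mathbf E[\widetilde\lambda_n(s)]=\lambda_L(s)\ell_n+O(1/w),
\tag{3.4}
$$

$$
\mathbf{Var}[\widetilde\lambda_n(s)]=\frac{d_0(s)}{hw}+o\Big(\frac1{hw}\Big).
\tag{3.5}
$$

*If $\lambda(s)>0$, then also*

$$
\sqrt{\frac{hw}{d_0(s)}}\,\Big(\widetilde\lambda_n(s)-\lambda_L(s)\ell_n\Big)\to_d\mathcal N(0,1).
\tag{3.6}
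$$

Statement (3.5) is Theorem 3.3 of HMZ. The three parts of the next corollary contain their Theorem 3.1, Theorem 3.2 and Corollary 3.1, respectively, at these points $s$.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, the following hold.*

(a) *$\widetilde\lambda_n(s)\to\lambda(s)$ in mean square, and hence in probability.*

(b) *If $\lambda_S''(s)$ exists and $h^2w\to\infty$, then*

$$
\mathbf E[\widetilde\lambda_n(s)]=\lambda(s)+\tfrac16\lambda_S''(s)\lambda_L(s)h^2+o(h^2).
$$

(c) *If $\lambda_S''(s)$ exists, $\lambda(s)>0$ and $h^5w=O(1)$, then*

$$
\sqrt{\frac{hw}{d_0(s)}}\,\Big(\widetilde\lambda_n(s)-\lambda(s)-\tfrac16\lambda_S''(s)\lambda_L(s)h^2\Big)\to_d\mathcal N(0,1).
$$

HMZ assume $h^4w\to\infty$ in both (b) and (c). They also need $\lambda(s)>0$ in (c), since they divide by $d_0(s)$.

The condition $h^2w\to\infty$ in (b) cannot be weakened in general. Take $K=\tau=1$, $s=1/2$ and $W_n=[0,n+1/4]$. Then $\widetilde\lambda_n(s)=cY_1$ has mean $\ell_n-\ell_n/(4w)$. When $\lambda(s)>0$, the expansion in (b) therefore forces $1/w=o(h^2)$.

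HMZ state their results for all $s\in[0,T)$, including the season boundaries. There the smoothing interval meets two seasons, and the answer changes. Put $a_0=a_K$ and

$$
b_m=\frac{a_{m-1}+a_m}{2a_m},\qquad
\rho=\frac1K\sum_{m=1}^Kb_m,\qquad
d_1(s)=\frac{\tau\lambda(s)\lambda_L(s)}{2K}\sum_{m=1}^K\frac{b_m}{a_m}.
$$

**Theorem 3.2** *Suppose that $K\ge2$ and that $s$ is a multiple of $\tau$. Then*

$$
\mathbf E[\widetilde\lambda_n(s)]\to\rho\lambda(s),
\qquad
hw\,\mathbf{Var}[\widetilde\lambda_n(s)]\to d_1(s).
$$

*If, in addition, $\lambda(s)=0$, $\lambda_S''(s)$ exists and $h^2w\to\infty$, then*

$$
\mathbf E[\widetilde\lambda_n(s)]=\tfrac\rho6\lambda_S''(s)\lambda_L(s)h^2+o(h^2).
$$

The ratios $a_{m-1}/a_m$ have product $1$ and are not all equal to $1$. Hence $\rho>1$, by the inequality between arithmetic and geometric means. Moreover,

$$
\sum_m\frac{b_m}{a_m}-\sum_m\frac1{a_m}=\frac12\sum_ma_{m-1}\Big(\frac1{a_m}-\frac1{a_{m-1}}\Big)^2>0.
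$$

So all four assertions of HMZ are false at a boundary with $\lambda(s)>0$. For example, with amplitudes $(1,2)$ the estimator converges there to $\frac98\lambda(s)$.

At a boundary with $\lambda(s)=0$, their consistency and variance statements remain true. Their bias formula holds precisely when $\lambda_S''(s)=0$, and their normality statement is undefined. Theorems 3.1 and 3.2 thus establish the assertions of HMZ at every point where they are true.

## 4 Auxiliary results

Write $\mu_m=\mathbf E[N_m]$, $\nu_m=\mathbf E[Y_m]$ and $\mathbf N=(N_1,\dots,N_K)$. We use the following basic property of Poisson processes (Kingman, 1993, Chapter 2). Given $\mathbf N$, the points of $X$ in $W_n$ are independent, and the $N_m$ points in $W_{m,n}$ have density $\lambda/\mu_m$ on that set.

The first lemma is the period count also used by HMZ.

**Lemma 4.1** *Uniformly over intervals $A$ of length at most $T$,*

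$$
\mathbf E\big[X\big(W_n\cap(A+T\mathbb Z)\big)\big]=\Big(\frac wT+O(1)\Big)\int_A\lambda(x)\,dx.
$$

*In particular, $\mu_m=a_m\theta\,(w/T+O(1))$.*

**Proof.** By periodicity, the expectation equals $\int_A\lambda(x)\,\#\{j\in\mathbb Z:x+jT\in W_n\}\,dx$. The cardinality differs from $w/T$ by at most one. $\square$

The second lemma disposes of the truncation. Let $\Delta=\max_m|N_m/\mu_m-1|$. Since $N_m$ is Poisson,

$$
\mathbf E[\Delta^2]\le\sum_m1/\mu_m=O(1/w).
\tag{4.7}
$$

Call a sequence of random variables $R$ *negligible* if $\mathbf E[R^2]=O(e^{-\gamma w})$ for some $\gamma>0$. Adding such an $R$ changes means and standard deviations by $O(e^{-\gamma w/2})$, so it affects none of the statements in Section 3.

**Lemma 4.2** *There is a $\delta\in(0,1)$ such that, for large $n$, we have $I=\{1,\dots,K\}$ on the event $G=\{\Delta\le\delta\}$. The variables $N_k\mathbf 1_{G^c}$ and $\widetilde\lambda_n(s)\mathbf 1_{G^c}$ are negligible.*

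**Proof.** Since $\mu_m/\mu_1\to a_m$, the first assertion follows from (2.2) by taking $\delta$ small. Since $c\to0$, equation (2.3) shows that both variables lie between $0$ and $X(W_n)^2\mathbf 1_{G^c}$. The Chernoff bound for Poisson variables gives $\mathbf P[G^c]\le2\sum_me^{-\delta^2\mu_m/3}$. Hence $\mathbf E[X(W_n)^4\mathbf 1_{G^c}]\le O(w^4)\,\mathbf P[G^c]^{1/2}$ is exponentially small in $w$. $\square$

## 5 Proofs

**Proof of Theorem 3.1** The assumption on $s$ ensures that $B_{m,n}\subset W_{m,n}$ for large $n$. Given $\mathbf N$, the $Y_m$ are therefore independent and binomial with parameters $N_m$ and $p_m=\nu_m/\mu_m$. By Lemma 4.1,

$$
\nu_m=2ha_m\ell_n\Big(\frac wT+O(1)\Big),
\qquad
p_m=\frac{2h\ell_n}{\theta}\big(1+O(1/w)\big)\to0.
\tag{5.8}
$$

Centre each frequency $Y_m/N_m$ in (2.3) at $p_m$. By Lemma 4.2, $\widetilde\lambda_n(s)$ equals, up to a negligible term, the sum of

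$$
M=c\,N_k\sum_mp_m
\qquad\text{and}\qquad
D=c\,\mathbf 1_G\sum_m\frac{N_k}{N_m}\,(Y_m-p_mN_m).
$$

Here $M$ is a constant multiple of one Poisson variable, and $\mathbf E[D\mid\mathbf N]=0$. In particular, $D$ has mean zero and is uncorrelated with $M$.

*The mean.* By Lemma 4.1 and (5.8),

$$
\mathbf E[M]=c\,\mu_k\sum_mp_m=a_k\ell_n+O(1/w),
$$

which proves (3.4).

*The variance.* We have $\mathbf{Var}[M]=(\mathbf E[M])^2/\mu_k=O(1/w)$, which is $o(1/(hw))$. To treat $D$, put $v_m=hwc^2\nu_m$. By (5.8),

$$
v_m\to\frac{\tau a_m\lambda_S(s)}{2K},
\qquad\text{and so}\qquad
\sum_m\Big(\frac{a_k}{a_m}\Big)^2v_m\to d_0(s).
\tag{5.9}
$$

The formula for the binomial variance gives

$$
hw\,\mathbf E[D^2\mid\mathbf N]=\sum_m(1-p_m)\,v_m\cdot\mathbf 1_G\Big(\frac{N_k}{N_m}\Big)^2\frac{N_m}{\mu_m}.
$$

The random factor in the $m$th term is bounded, by the definition of $G$. By (4.7), it tends in probability to $(a_k/a_m)^2$. Bounded convergence and (5.9) yield $hw\,\mathbf E[D^2]\to d_0(s)$, which proves (3.5).

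*The limit law.* If $\lambda(s)>0$, then $\nu_m\to\infty$. The standardized Poisson variables $Z_m=(Y_m-\nu_m)/\sqrt{\nu_m}$ are then independent and asymptotically standard normal. Furthermore,

$$
\frac{Y_m-p_mN_m}{\sqrt{\nu_m}}=Z_m-\frac{p_m(N_m-\mu_m)}{\sqrt{\nu_m}},
$$

and the last fraction has mean $0$ and variance $p_m\to0$. By Slutsky's theorem and (5.9),

$$
\sqrt{hw}\,D=\mathbf 1_G\sum_m\frac{N_k}{N_m}\sqrt{v_m}\,\big(Z_m+o_{\mathbf P}(1)\big)\to_d\mathcal N\big(0,d_0(s)\big).
$$

Finally, $\sqrt{hw}\,(M-a_k\ell_n)$ has second moment $O(h)$. This proves (3.6). $\square$

**Proof of Corollary 3.1** Part (a) follows from (3.4), (3.5) and $\ell_n\to\lambda_S(s)$. If $\lambda_S''(s)$ exists, Taylor's formula gives $\ell_n=\lambda_S(s)+\frac16\lambda_S''(s)h^2+o(h^2)$. Substituting this into (3.4) proves (b), because $1/w=o(h^2)$. Substituting it into (3.6) proves (c), because $h^2\sqrt{hw}=O(1)$. $\square$

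It remains to treat the season boundaries, which we do with the same conditioning.

**Proof of Theorem 3.2** Now $z=0$. The right halves of the intervals forming $B_{m,n}$ lie in $W_{m,n}$, and the left halves lie in $W_{m-1,n}$, where $W_{0,n}=W_{K,n}$. With $\ell_n^\pm=h^{-1}\int_0^h\lambda_S(s\pm x)\,dx$, Lemma 4.1 gives

$$
c\,\nu_m=\frac{a_{m-1}\ell_n^-+a_m\ell_n^+}{2K}\,\big(1+O(1/w)\big).
\tag{5.10}
$$

Given $\mathbf N$, the counts in these $2K$ halves are cell counts in $K$ independent multinomial experiments, with $N_1,\dots,N_K$ trials. The corresponding cell probabilities are $O(h)$. Hence on $G$, with non-random implied constants,

$$
\mathbf E[Y_m\mid\mathbf N]=\nu_m\big(1+O(\Delta)\big),
\qquad
\mathbf{Cov}[Y_m,Y_j\mid\mathbf N]=\mathbf 1\{m=j\}\,\mathbf E[Y_m\mid\mathbf N]+O(h^2w).
$$

By Lemma 4.2, we may replace $\widetilde\lambda_n(s)$ by $S=c\,\mathbf 1_G\sum_m(N_k/N_m)Y_m$. On $G$ we have $N_k/N_m=(\mu_k/\mu_m)(1+O(\Delta))$, and so

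$$
\mathbf E[S\mid\mathbf N]=\big(1+O(\Delta)\big)\sum_m\frac{\mu_k}{\mu_m}\,c\,\nu_m,
$$

$$
hw\,\mathbf{Var}[S\mid\mathbf N]=\big(1+O(\Delta)\big)\,\frac\tau2\sum_m\Big(\frac{\mu_k}{\mu_m}\Big)^2c\,\nu_m+O(h).
$$

These formulas also hold off $G$, where $S=0$ and $\Delta>\delta$. By (4.7), the conditional mean has variance $O(1/w)$. Taking expectations, we obtain

$$
\mathbf E[S]=(1+o(1))\sum_m\frac{a_k}{a_m}\,c\,\nu_m,
\qquad
hw\,\mathbf{Var}[S]=\frac\tau2\sum_m\Big(\frac{a_k}{a_m}\Big)^2c\,\nu_m+o(1).
$$

Since $\ell_n^\pm\to\lambda_S(s)$, the first two assertions follow from (5.10). Under the additional assumptions, the non-negative function $\lambda_S$ has a minimum at $s$. Thus $\lambda_S'(s)=0$ and $\ell_n^\pm=\frac16\lambda_S''(s)h^2+o(h^2)$, and (5.10) gives the last assertion. $\square$
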